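\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\TV}{\mathrm{TV}}
\theoremstyle{definition}
\newtheorem{exmp}{Example}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\title{Resets with Weight Decay Provably Maintain Plasticity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Resetting inactive neurons is a standard remedy for plasticity loss, and Farias and Jozefiak proved that it works for a single ReLU. We prove that it works for networks. Consider mini-batch gradient descent with weight decay, in which units with small weights are re-initialized at random times. From any initialization, and on adversarially chosen tasks with inputs in the unit ball, a two-layer ReLU network of width $m$ trained in this way attains average dynamic regret $O(B/\sqrt m)$ against all networks of norm $B$ and arbitrary width, provided the tasks change slowly enough. The same theorem applies to attention heads and to parallel subnetworks of any depth. We also show that the search for new features must never stop. Every gradient-based learner whose firing patterns eventually freeze suffers constant regret against a network with $O(\log m)$ neurons. Weight decay alone and resets alone both fail in this way. The main tool is a potential function which shows that resets, although they never consult the labels, do not on average undo what has been learned.
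\end{abstract}

\section{Introduction}

A neural network that is trained on one task after another tends to become worse at learning the next one. This phenomenon is known as {\em plasticity loss} \citep{dohare2024}. Two families of remedies are widely used. One re-initializes neurons that appear to be of little use \citep{sokar2023,dohare2024}. The other regularizes the weights \citep{ash2020,kumar2023}.

\citet{farias2024}, who introduced Self-Normalized Resets (SNR), compared the two families in a model where an adversary chooses the target after seeing the weights. For one ReLU with Gaussian inputs and a realizable target, they showed that $L_2$ regularization can have constant average regret, while an idealized reset oracle has vanishing average regret. Their experiments raise three questions that a single neuron cannot answer. Do resets maintain plasticity in a {\em network}? Why, on transformers, do resets and $L_2$ regularization together outperform each alone? And can anything be reset in an attention layer, which has no neurons?

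The step from a neuron to a network meets a new obstacle. For one neuron a reset is a restart, and one lucky restart ends the matter. In a network, every reset deletes part of a working solution. A useful new feature may appear only once in exponentially many resets, so even a very small cost per deletion could outweigh all of the gains. We show that, with weight decay and random reset times, these costs do not accumulate. A narrow network can therefore search for features indefinitely and keep the ones that it finds.

\subsection{Contributions}

\begin{enumerate}
\item \textbf{A Regret Guarantee for Resets in Networks.} Theorem~\ref{thm:pos} bounds the dynamic regret of gradient descent with weight decay and resets, at fixed finite width, from any initial weights and against an adaptive adversary. For two-layer ReLU networks, width $O(B^2/\epsilon^2)$ suffices to come within $\epsilon$ of the best network of norm $B$, with no distributional or realizability assumption (Corollary~\ref{cor:relu}). The time needed per task is $\mathrm{poly}(d)\,e^{O(B^2/\epsilon^2)}$ in the worst case. It is polynomial for inputs of bounded rank and for random-feature comparators.

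\item \textbf{Resets Beyond Neurons.} The theorem applies to units that carry their own trainable feature map. This includes attention heads and smooth subnetworks of any depth.

\item \textbf{The Necessity of Continued Search.} Theorem~\ref{thm:neg} shows that every gradient-based learner whose firing patterns stop changing can be defeated by one task switch. Its regret is constant on tasks where the regret of our algorithm is $O(\log^{5/2}m/\sqrt m)$.

\item \textbf{A Potential Function for Resets.} Proposition~\ref{prop:pot} shows that gradient descent with randomly timed resets descends, in expectation, the training objective plus an explicit concave penalty.
\end{enumerate}

\subsection{Related Literature}

\textbf{Plasticity Loss.} We take the adversarial model, and the pairing of resets with weight decay, from \citet{farias2024}. \citet{joudaki2025} identify invariant manifolds that trap gradient descent. \citet{wang2026} construct checkpoints that look healthy under common metrics but cannot make progress on some tasks. Theorem~\ref{thm:neg} also rests on a vanishing gradient, combined with the familiar fact that few fixed features cannot capture all parities \citep{daniely2020}. Re-initialization of attention heads has been studied empirically by \citet{schallon2026}. Variation budgets for dynamic regret are due to \citet{besbes2015}.

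\textbf{Resets at Infinite Width.} The closest earlier result is that of \citet{wei2019}. They prove global convergence for an infinitely wide two-layer network with weight decay and differentiable neurons, a tiny fraction of which are re-initialized at each step. We borrow their argument that a well-placed new neuron grows exponentially, which builds on \citet{chizat2018}. At infinite width every direction is tried at once, and deletions can be made negligibly rare. Neither is true at the widths we consider. \citet{rotskoff2019} analyze a birth--death process in the same limit.

\textbf{Adding Neurons.} Conditional gradient methods add one neuron at a time, using an oracle for the best one \citep{bach2017}. Our final convexity step comes from that literature. \citet{decastro2026} replace the oracle by random proposals and prove global convergence for a fixed least-squares problem with a smooth kernel. Their number of particles varies, and every birth and death is screened by the derivative of the objective. We keep the width fixed and screen nothing, as reset methods do in practice.

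\textbf{Noise Injection.} Langevin dynamics is another route to global guarantees at finite width, for neurons with bounded, Lipschitz gradients \citep{nitanda2024}. \citet{bayraktar2026} study its regret in diffusion environments. Those analyses rest on Gaussian noise added to all of the weights, and do not cover resets.

\subsection{Roadmap of the Paper}

Section~\ref{sec:algo} defines the model and the algorithm. Section~\ref{sec:theory} states the negative result, the regret guarantee and the potential function. Section~\ref{sec:disc} discusses limitations. All proofs are in Appendix~\ref{app}.

\section{Algorithm}\label{sec:algo}

Our network is a sum of $m$ {\em units},
\[
f(x)=\sum_{j=1}^m h_j(x),\qquad h_j(x)=a_j\,\sigma\bigl(w_j^\top\varphi(x;\omega_j)\bigr),
\]
where $\sigma$ is either the ReLU or the identity. Unit $j$ has weights $\theta_j=(a_j,w_j)\in\R\times\R^d$ and inner parameters $\omega_j\in\R^q$, all of which are trained. The feature map $\varphi$ takes values in the unit ball of $\R^d$, and its first two derivatives in $\omega$ have operator norm at most $H$. For the ReLU we set $\sigma'(z)=\mathbf 1\{z>0\}$. The {\em mass} of unit $j$ is $n_j=\norm{\theta_j}^2/2$. Note that $|h_j|\le n_j$.

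\begin{exmp}[Neurons, heads and subnetworks]\label{ex}
With $\varphi(x)=x$ and the ReLU we obtain the usual two-layer network; a constant input coordinate supplies biases. Next let $\sigma$ be the identity. If $x=(x_1,\dots,x_n)$ is a sequence of tokens in the unit ball and
\[
\varphi(x;\omega)=\sum_i \frac{\exp(x_n^\top\omega x_i)}{\sum_l\exp(x_n^\top\omega x_l)}\,x_i ,
\]
then each unit is an attention head with query--key matrix $\omega_j$, value vector $w_j$ and output weight $a_j$. Finally, $\varphi$ may be a smooth network of any depth on a compact input set, with weights $R\sin(\omega)$ taken entrywise so that they stay in a box.
\end{exmp}

The loss $\ell(z,y)\ge0$ is convex in $z$, its derivative $\ell'$ in $z$ is $1$-Lipschitz, and $\ell(0,y)\le1$. The logistic loss qualifies, as does $\frac12(z-y)^2$ with $|y|\le\sqrt2$. At time $t$ an adversary who has seen the whole history, including the current parameters $\Theta_t=(\theta_t,\omega_t)$, chooses a distribution $\mu_t$ of examples. We write $f_t$ for the current network and set
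\[
L_t(f)=\E_{\mu_t}[\ell(f(x),y)],\qquad F_t(\Theta)=L_t(f)+\lambda\sum_j n_j .
\]
Thus $F_t$ is the loss with ordinary weight decay on $\theta$.

Algorithm~\ref{alg} calls a unit {\em inactive} if $n_j\le\delta$, and resets inactive units at a constant rate. An inactive ReLU neuron has mean activation at most $\sqrt{2\delta}$, so it is also flagged by the oracle of \citet{farias2024} with that threshold.

\begin{algorithm}[H]
\DontPrintSemicolon
\caption{Gradient Descent with Weight Decay and Resets}\label{alg}
\KwIn{Step size $\alpha$, decay $\lambda$, threshold $\delta$, reset rate $\rho$, distribution $\mathcal D$ on $\R^q$}
\textbf{Initialize:} $\Theta_0$ is arbitrary\;
\For{$t=0,1,2,\dots$}{
\textbf{Select:} Toss a coin for each unit, with heads probability $\alpha\rho$. Mark the inactive units whose coins show heads\;
\textbf{Optimize:} Take a gradient step of size $\alpha$ on $F_t$, using at least $1/\alpha$ fresh examples from $\mu_t$ or the exact gradient\;
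\textbf{Resets:} Replace each marked unit by $(a_j,w_j,\omega_j)=(0,\alpha v,\omega)$, where $v\sim\mathrm{Unif}(S^{d-1})$ and $\omega\sim\mathcal D$ are drawn independently\;
}
\end{algorithm}

The algorithm is not told when the task changes.

\section{Theoretical Analysis}\label{sec:theory}

We first define the comparators. We then show that learners which stop searching fail, and that Algorithm~\ref{alg} succeeds. Finally we explain the mechanism.

\subsection{Preliminaries}

Fix a set $\Omega\subseteq\R^q$. Following \citet{bach2017}, we use two norms. The {\em variation norm} $\norm f_1$ is the infimum of the total variation of the signed measures $\nu$ on $S^{d-1}\times\Omega$ for which
\[
f(x)=\int\sigma(v^\top\varphi(x;\omega))\,d\nu(v,\omega).
\]
A network of any width with inner parameters in $\Omega$ has $\norm f_1\le\sum_j|a_j|\norm{w_j}$. The {\em random-feature norm} $\norm f_2$ is the infimum of $(\E c^2)^{1/2}$ over representations $f(x)=\E[c(v,\omega)\sigma(v^\top\varphi(x;\omega))]$, where $(v,\omega)$ is drawn as in a reset.

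For a tolerance $\gamma>0$ and $e\in\{1,2\}$, define the {\em average regret}
\[
R_T^{(e)}=\frac1T\sum_{t=0}^{T-1}\Bigl(F_t(\Theta_t)-\inf_f\bigl\{L_t(f)+(\lambda+\gamma)\norm f_e\bigr\}\Bigr)_+ .
\]
The comparator may change at every step. Since $L_t\le F_t$, the ordinary dynamic regret against functions of norm at most $B$ is at most $(\lambda+\gamma)B+R_T^{(e)}$.

The adversary has {\em variation} at most $V$ if $\E\sum_{t<T-1}\TV(\mu_t,\mu_{t+1})\le V$. For instance, $K$ arbitrary task switches have variation at most $K$.

\subsection{Adversarial Tasks Without Continued Search}

Consider a two-layer ReLU network of width $m\ge2$ with the loss $\frac12(z-y)^2$. Let $k=O(\log m)$ be the least positive integer with $2^k\ge50m^2(k+1)^2$. The inputs are $x=(u,1)/\sqrt{k+1}$, with $u$ uniform on $\{\pm1\}^k$. In the task $\mu^0$ the label is $\pm\sqrt2$ with a fair random sign.

A {\em gradient-based learner} chooses $\theta_{t+1}$ by any rule that uses the input distribution, internal randomness, and the weights, exact losses and exact gradients seen so far. It {\em settles} if, when trained on $\mu^0$ forever, the sets $\{u:w_j^\top x>0\}$ almost surely change only finitely often.

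\begin{theorem}\label{thm:neg}
For every gradient-based learner that settles, there is an adversary that starts with $\mu^0$, changes the conditional distribution of the labels once, and achieves the following with probability at least $9/10$. There is a network $f^*$ with at most $k+1$ neurons and $\norm{f^*}_1\le2(k+1)^{5/2}$ such that
\[
L_t(f_t)-L_t(f^*)\ge\tfrac14\qquad\text{at all times after the switch.}
\]
\end{theorem}

Suppose that the output weights start at zero and that resets set them to zero. Then the loss gradient on $\mu^0$ vanishes at every step, so plain gradient descent, $L_2$ regularization and L2 Init \citep{kumar2023} all settle. So does unregularized gradient descent with the oracle of \citet{farias2024}, if a fresh neuron passes that oracle with positive probability. So does $L_2$ regularization with resets of the neurons whose firing rate is below a fixed threshold less than $1/2$. Weight decay leaves firing rates unchanged here, which is why Algorithm~\ref{alg} measures inactivity by size.

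\subsection{Adversarial Tasks with Resets and Weight Decay}

When $\sigma$ is the ReLU we call the tasks {\em regular} if
\[
\Pb_{\mu_t}\bigl(|w^\top\varphi(x;\omega)|\le s\norm w\bigr)\le As\qquad\text{for all }t,\ \omega,\ w\ne0,\ s>0 .
\]
When $\sigma$ is the identity, all tasks count as regular, with $A=1$. Corollary~\ref{cor:relu} removes this assumption for two-layer networks. Let $P=\max\{2,m,d,A,H,\norm{\theta_0}\}$.

Two quantities measure how hard it is to find one good unit by chance. The first is any number $\Gamma$ such that
\[
\det\bigl(I+144\gamma^{-2}\,\E_{\mu_t}[\varphi(x;\omega)\varphi(x;\omega)^\top]\bigr)\le\Gamma\qquad\text{for all }t,\ \omega .
\]
Since $\norm\varphi\le1$, we may always take $\Gamma=e^{144/\gamma^2}$, whatever the dimension. The second is
\[
p_\gamma=\inf_{\omega^*\in\Omega}\ \Pb_{\omega\sim\mathcal D}\Bigl(\sup_x\norm{\varphi(x;\omega)-\varphi(x;\omega^*)}\le\gamma/12\Bigr).
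\]
It equals $1$ for two-layer networks. It is positive whenever $\Omega$ is a compact subset of the support of $\mathcal D$.

\begin{theorem}\label{thm:pos}
There is an absolute constant $C$ for which the following holds. Let $\lambda,\gamma\in(0,1]$ and
\[
m\ge\frac{1536}{\lambda\gamma},\qquad \delta=\frac{\gamma}{512},\qquad\rho=\frac{\gamma}{64},\qquad\alpha\le P^{-C},\qquad T\ge\frac{1+V}{\alpha^2}.
\]
Then from any initialization, and against any adversary with regular tasks and variation at most $V$, Algorithm~\ref{alg} satisfies
\[
\E R_T^{(1)}\le P^C\,\frac{\Gamma}{p_\gamma}\,\alpha^{1/5}\qquad\text{and}\qquad\E R_T^{(2)}\le P^C\alpha^{1/5}.
\]
\end{theorem}

With $\alpha=\sqrt{(1+V)/T}$, both bounds vanish at fixed width whenever $V=o(T)$. For $m\ge1600$ and $\lambda=\gamma=40/\sqrt m$, the ordinary regret against all networks of norm $B$ is then $80B/\sqrt m+o(1)$. This holds for all $B$ at once, and for all three architectures of Example~\ref{ex}.

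An arbitrary task becomes regular under {\em jitter} of size $\zeta$, which replaces each training input $x$ by $(1-\zeta)x+\zeta\eta$, with $\eta$ uniform in the unit ball.

\begin{corollary}\label{cor:relu}
Let $B\ge1$ and $\epsilon\in(0,1)$. Train a two-layer ReLU network of width $m=\lceil(160B/\epsilon)^2\rceil$ by Algorithm~\ref{alg}, with $\lambda=\gamma=40/\sqrt m$ and $\delta,\rho$ as above. There are a jitter size $\zeta$ and a step size $\alpha$, with $1/\zeta$ and $1/\alpha$ at most $\mathrm{poly}(d,m,\norm{\theta_0},\Gamma)$, such that for every adversary with inputs in the unit ball and all $T\ge(1+V)/\alpha^2$,
\[
\E\,\frac1T\sum_{t=0}^{T-1}\Bigl(L_t(f_t)-\inf_{\norm f_1\le B}L_t(f)\Bigr)\le\epsilon .
\]
The losses here are those of the original tasks. One may take $\Gamma=e^m$ in general, and $\Gamma=(1+m)^k$ if the inputs of each task span at most $k$ dimensions. For comparators with $\norm f_2\le B$ there is no dependence on $\Gamma$.
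\end{corollary}

\textbf{Remarks.} On the tasks of Theorem~\ref{thm:neg}, the corollary gives regret $O(\log^{5/2}m/\sqrt m)$. The two ingredients of the algorithm have separate roles. Weight decay guarantees that some unit is inactive, and resets use that unit to search.

The last sentence of the corollary covers random-label benchmarks. Suppose that on $n$ fixed inputs the matrix $\E_v[\sigma(v^\top x_i)\sigma(v^\top x_l)]$ has least eigenvalue $\kappa_0>0$. Every labeling in $[-1,1]^n$ then has an interpolant with $\norm f_2\le\sqrt{n/\kappa_0}$. Any sequence of relabelings is therefore learned to average squared error $\epsilon$, with width and time per task polynomial in $n$, $d$, $1/\kappa_0$, $1/\epsilon$ and $\norm{\theta_0}$.

\subsection{Why Resets Do Not Undo Learning}

Define the concave function $\psi$ and the potential $\Phi_t$ by
\[
\psi(n)=\tfrac\rho2\min(n,\delta)-\min(n,\delta)^2,\qquad\Phi_t=F_t+\sum_j\psi(n_j).
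\]
The function $\psi$ is a truncated form of the minimax concave penalty of \citet{zhang2010}. It appears only in the analysis. With $\nabla_j$ denoting the gradient in $(\theta_j,\omega_j)$, let
\[
D_t=\sum_{j:\,n_j>\delta}\norm{\nabla_jF_t}^2+\frac\rho4\sum_{j:\,n_j\le\delta}n_j^2 .
\]
We write $\E_t$ for expectation given the history up to and including the choice of $\mu_t$.

\begin{proposition}\label{prop:pot}
In the setting of Theorem~\ref{thm:pos}, for an absolute constant $c$,
\[
\E_t\,\Phi_t(\Theta_{t+1})\le\Phi_t(\Theta_t)-\alpha D_t+P^c\bigl(\alpha^2+\alpha(1-\alpha\lambda)^t\bigr).
\]
\end{proposition}

The intuition is as follows. A small unit is costly to delete only if it is correlated with the residual. Such a unit is growing, and its growth is lowering $F_t$. The function $\psi$ sets aside part of that progress to pay for a later deletion. The balance works out because the deletion rate does not depend on how fast the unit is growing.

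The proposition implies that $f_t$ is almost always nearly stationary, although resets never stop. Suppose that it is stationary but suboptimal. Then some fresh unit has a chance to grow exponentially, which would move $f_t$. Such times must therefore be rare.

\section{Discussion and Limitations}\label{sec:disc}

\textbf{Resets and Regularization:} The single-neuron analysis presents these as competing remedies. In a network they are complementary: each can fail alone, and together they succeed on every sufficiently slow task sequence. This agrees with the transformer experiments of \citet{farias2024}, although we do not claim that it is the only mechanism at work there.

\textbf{Attention Mechanisms:} What makes a unit suitable for resetting is that its output scales quadratically with its decayed weights. Attention heads have this property, which suggests resetting heads whose value and output weights are small.

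\textbf{Limitations:} We analyze a threshold on mass, with random reset times and a small re-initialization. We do not analyze the percentile rule of SNR itself. The network has a scalar output, and its units are summed into that output, so resets of individual neurons inside a deep stack are not covered. For heads and subnetworks, $p_\gamma$ is in general exponentially small in $q$. Our exponents are not optimized, and for a single Gaussian ReLU the bound of \citet{farias2024} is sharper. Finally, Theorem~\ref{thm:neg} assumes exact gradients and says nothing about methods that never settle, such as Shrink and Perturb \citep{ash2020}.

\appendix
\section{Learning a Network Under Adversarial Tasks}\label{app}

\subsection{Supporting Lemmas}

Until the end of the proof of Theorem~\ref{thm:pos}, we work in the setting of that theorem. We write $O(X)$ for a quantity of absolute value at most $P^cX$, where $c$ is an absolute constant. Note that $1/\lambda,1/\gamma\le m\le P$. The constants $c$ do not depend on the constant $C$ in $\alpha\le P^{-C}$, which is chosen last.

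Let $r_t(x,y)=-\ell'(f_t(x),y)$ be the residual. Since $\ell$ is nonnegative and $1$-smooth, $\ell'^2\le2\ell$. Hence $|r_t|\le\sqrt2+|f_t|$ and $\E_{\mu_t}r_t^2\le2L_t(f_t)$. Primes on parameters, units and networks denote their values after the gradient step and before resets. Let $\hat g_j$ be the batch average of
\[
r_t\,\sigma'(w_j^\top\varphi(x;\omega_j))\,\varphi(x;\omega_j),
\]
and let $g_j=\E_t\hat g_j$. The gradient step is
\begin{equation}\label{eq:step}
a_j'=(1-\alpha\lambda)a_j+\alpha w_j^\top\hat g_j,\qquad w_j'=(1-\alpha\lambda)w_j+\alpha a_j\hat g_j .
\end{equation}
We set $\mu_T=\mu_{T-1}$.

\begin{lemma}\label{lem:norm}
At all times, $\norm{\theta_t}^2\le5/\lambda+(1-\alpha\lambda)^t\norm{\theta_0}^2$ and $a_j^2-\norm{w_j}^2\le(1-\alpha\lambda)^t\norm{\theta_0}^2$. A unit that has been reset satisfies $|a_j|\le\norm{w_j}$ from then on.
\end{lemma}
\begin{proof}
By induction we may assume $\alpha\norm{\theta_t}^2\le1$. Let $\bar\ell$ be the average loss on the batch. We have $\theta^\top\nabla_\theta f=2f$ and $\norm{\nabla_\theta f}\le\norm\theta$, and convexity gives $z\ell'(z,y)\ge\ell(z,y)-1$. Since $\alpha\lambda\le1/2$,
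\[
\norm{\theta'}^2\le(1-\alpha\lambda)^2\norm{\theta_t}^2-4\alpha(1-\alpha\lambda)(\bar\ell-1)+2\alpha^2\bar\ell\,\norm{\theta_t}^2\le(1-\alpha\lambda)\norm{\theta_t}^2+4\alpha .
\]
Resets add at most $m\alpha^2\le\alpha$. This proves the first claim, and so $\norm{\hat g_j}=O(1)$. By (\ref{eq:step}) and Cauchy--Schwarz,
\[
a_j'^2-\norm{w_j'}^2\le\bigl((1-\alpha\lambda)^2-\alpha^2\norm{\hat g_j}^2\bigr)\bigl(a_j^2-\norm{w_j}^2\bigr).
\]
The first factor lies in $[0,1-\alpha\lambda]$, and a reset makes $a_j^2-\norm{w_j}^2$ negative. The other claims follow.
\end{proof}

Consequently $f_t$, $r_t$, $F_t$ and $\Phi_t$ are all $O(1)$, and
\begin{equation}\label{eq:small}
\norm{\theta_j'-\theta_j}=O(\alpha)\norm{\theta_j},\qquad\norm{\omega_j'-\omega_j}=O(\alpha)n_j,\qquad\norm{h_j'-h_j}_\infty=O(\alpha)n_j .
\end{equation}
Moreover, from a time $t_*=O(1/\alpha)$ on we have $\sum_jn_j\le3/\lambda\le m\delta$. So at every time $t\ge t_*$ at least one unit is inactive.

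\begin{lemma}\label{lem:descent}
$\E_tF_t(\Theta')\le F_t(\Theta_t)-\alpha\norm{\nabla F_t}^2+O\bigl(\alpha^2+\alpha(1-\alpha\lambda)^t\bigr)$.
\end{lemma}
\begin{proof}
Fix the batch and a unit $j$ with $\theta_j\ne0$; other units do not move. For an independent example from $\mu_t$, let $z$ and $z'$ be the unit's pre-activations before and after the step. By (\ref{eq:small}), $|z'-z|=O(\alpha)\norm{\theta_j}$. The first-order Taylor remainder of $h_j$ is
\[
a_j\bigl[\sigma(z')-\sigma(z)-\sigma'(z)(z'-z)\bigr]+O(\alpha^2).
\]
The bracket is at most $|z'-z|$ in absolute value. It vanishes unless $\sigma$ is the ReLU and $|z|\le|z'-z|$. If $|a_j|\le2\norm{w_j}$, this event has probability $O(\alpha)$ by regularity. Otherwise $\norm{\theta_j}^2\le2(a_j^2-\norm{w_j}^2)=O((1-\alpha\lambda)^t)$ by Lemma~\ref{lem:norm}. In both cases the remainder has mean absolute value $O(\alpha^2+\alpha(1-\alpha\lambda)^t)$.

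Now use $\ell(f',y)\le\ell(f_t,y)-r_t(f'-f_t)+\frac12(f'-f_t)^2$ and $\norm{f'-f_t}_\infty=O(\alpha)$, and add the quadratic penalty. This gives $F_t(\Theta')\le F_t(\Theta_t)+\nabla F_t^\top(\Theta'-\Theta_t)$ up to the stated error. Finally, $\E_t[\Theta'-\Theta_t]=-\alpha\nabla F_t$.
\end{proof}

\subsection{Resets and the Potential Function}

Define
\begin{equation}\label{eq:b}
b_j=\E_{\mu_t}[r_th_j]-\lambda n_j=-\tfrac12\theta_j^\top\nabla_{\theta_j}F_t .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:pot}]
We treat the gradient step first. We have $\E_t[n_j'-n_j]=2\alpha b_j+O(\alpha^2)$. Since $\rho=8\delta$, the function $\psi$ is concave, with supergradient $\rho/2-2n$ at $n\le\delta$ and $0$ at $n>\delta$. Hence
\[
\E_t\sum_j\bigl(\psi(n_j')-\psi(n_j)\bigr)\le\alpha\sum_{j:\,n_j\le\delta}b_j(\rho-4n_j)+O(\alpha^2).
\]

Next consider resets. By smoothness of $\ell$ and $|h_j|\le n_j$, setting $\theta_j=0$ in $\Theta_t$ increases $\Phi_t$ by at most $b_j+n_j^2/2-\psi(n_j)$. The gradient step moves the parameters by $O(\alpha)$, the function $\Phi_t$ is $O(1)$-Lipschitz on the relevant region, and a fresh unit has output zero and mass $\alpha^2/2$. So if $j$ is the only unit reset, then
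\[
\Phi_t(\Theta_{t+1})-\Phi_t(\Theta')\le b_j+n_j^2/2-\psi(n_j)+O(\alpha).
\]
For an inactive unit this event has probability $\alpha\rho+O(\alpha^2)$. Two or more resets occur with probability $O(\alpha^2)$, and change $\Phi_t$ by $O(1)$.

We add these bounds to Lemma~\ref{lem:descent}. Up to the stated error, an active unit contributes $-\alpha\norm{\nabla_jF_t}^2$, and a unit of mass zero contributes nothing. Consider an inactive unit of mass $n>0$, and write $b=b_j$. By (\ref{eq:b}) and Cauchy--Schwarz, $\norm{\nabla_jF_t}^2\ge2b^2/n$. The unit therefore contributes at most $\alpha$ times
\begin{align*}
&-\frac{2b^2}{n}+b(\rho-4n)+\rho\Bigl(b+\frac{n^2}{2}-\frac{\rho n}{2}+n^2\Bigr)\\
&\qquad=-\frac2n\Bigl(b-\frac{n(\rho-2n)}{2}\Bigr)^2-\frac{\rho n^2}{2}+2n^3\ \le\ -\frac{\rho n^2}{4},
\end{align*}
where the last step uses $n\le\rho/8$.
\end{proof}

We measure the disturbance at step $t$ by
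\[
X_t=\norm{f_{t+1}-f_t}_\infty+\sum_j\norm{\omega_j'-\omega_j}+\TV(\mu_t,\mu_{t+1})+\mathbf 1\Bigl\{\max_j\norm{\hat g_j-g_j}>\alpha^{1/4}\Bigr\}.
\]

\begin{lemma}\label{lem:calm}
$\sum_{t<T}\E\sqrt{D_t}=O(\alpha^{1/2}T)$ and $\sum_{t<T}\E X_t=O(\alpha^{3/2}T)$.
\end{lemma}
\begin{proof}
Replacing $\Phi_t$ by $\Phi_{t+1}$ costs $O(\TV(\mu_t,\mu_{t+1}))$. Summing Proposition~\ref{prop:pot} thus gives $\alpha\sum_t\E D_t=O(1+V+\alpha^2T)=O(\alpha^2T)$. The first claim follows by Cauchy--Schwarz.

We bound each unit's share of the first two terms of $\E_tX_t$. For an active unit, the batch gradient has mean error $O(\sqrt\alpha)$, so the share is $O(\alpha)(\norm{\nabla_jF_t}+\sqrt\alpha)$. For an inactive unit, the gradient step contributes $O(\alpha)n_j$ by (\ref{eq:small}). Its reset has probability $\alpha\rho$ and removes an output of size $O(n_j)$. The first two terms therefore total $O(\alpha\sqrt{D_t}+\alpha^{3/2})$.

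The expectations of the third term sum to at most $V\le\alpha^2T$. For the fourth, $\hat g_j$ is exact or is an average of at least $1/\alpha$ independent vectors of norm at most $G=O(1)$. Thus $\E_t\norm{\hat g_j-g_j}\le G\sqrt\alpha\le\alpha^{1/4}/2$. By McDiarmid's inequality, the event has probability at most $m\exp(-\alpha^{-1/2}/(8G^2))=O(\alpha^2)$.
\end{proof}

\subsection{Growth of a Fresh Unit}

Define
\[
U_t(w,\omega)=\E_{\mu_t}\bigl[r_t\,\sigma(w^\top\varphi(x;\omega))\bigr],\qquad Q_t(w,\omega)=\E_{\mu_t}\bigl[|r_t|\,|w^\top\varphi(x;\omega)|\bigr].
\]
A pair $(v,\omega)$ with $\norm v=1$ is {\em viable at time $t$} if we can write $v=z+\xi$ with
\[
\norm\xi\le\sqrt d\,\norm z\qquad\text{and}\qquad|U_t(v,\omega)|-Q_t(\xi,\omega)\ge(\lambda+\gamma/2)\norm z .
\]
Here $z$ is the useful part of $v$. The part $\xi$ may be much longer, provided that it has little effect on the data. Let $N=\lceil10\log(1/\alpha)/(\alpha\gamma)\rceil$.

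\begin{lemma}\label{lem:growth}
There is $\kappa=P^{-c}<1$, with $c$ an absolute constant, such that the following holds. Let $(v,\omega)$ be viable at time $t\le T-2N$. Suppose that a reset puts some unit in the state $(0,\alpha v,\omega)$ at a time $s\in(t,t+N]$, and that this unit is not reset in steps $s,\dots,s+N-1$. Then $\sum_{i=t}^{t+2N-1}X_i>\kappa$.
\end{lemma}
\begin{proof}
Suppose that the sum is at most $\kappa$. In this proof, subscripts denote time and all parameters belong to the unit in question. Since $\kappa<1$, we have $\norm{\hat g_i-g_i}\le\alpha^{1/4}$ throughout.

Put $\omega_i=\omega$ for $t\le i\le s$, and abbreviate $U_i(w)=U_i(w,\omega_i)$ and $Q_i(w)=Q_i(w,\omega_i)$. For $t\le i<s+N$, both functions change by $O(X_i)\norm w$ between times $i$ and $i+1$, because $X_i$ controls the changes in the residual, the features and the task. The recursion (\ref{eq:step}) is unchanged when the signs of $a$ and $r$ are both reversed, so we may assume $U_t(v)>0$.

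Divide the unit's weights at time $i\ge s$ by $\alpha(1-\alpha\lambda)^{i-s}$, and call the result $(a_i,w_i)$. This does not affect $\hat g_i$. With $\tilde\alpha=\alpha/(1-\alpha\lambda)$, we obtain
\[
a_s=0,\quad w_s=v,\qquad a_{i+1}=a_i+\tilde\alpha\,w_i^\top\hat g_i,\qquad w_{i+1}=w_i+\Delta_i,\quad\Delta_i=\tilde\alpha\,a_i\hat g_i .
\]
Let
\[
z_i=w_i-\xi,\qquad\bar Q=\max_{t\le i\le s+N}Q_i(\xi),\qquad W_i=\frac{U_i(w_i)-\bar Q}{\norm{z_i}} .
\]
Viability gives $W_s\ge\lambda+\gamma/2-O(\kappa)$. We prove by induction that for $s\le i\le s+N$,
\begin{equation}\label{eq:ind}
a_i\ge0,\qquad\norm{z_i}\ge\norm z,\qquad W_i\ge\lambda+\gamma/3 .
\end{equation}

Assume (\ref{eq:ind}) up to a time $i<s+N$. By Lemma~\ref{lem:norm}, $a_i\le\norm{w_i}\le(1+\sqrt d)\norm{z_i}$. We also have $w_i^\top g_i=U_i(w_i)$ and $|\xi^\top g_i|\le\bar Q$. It follows that
\begin{equation}\label{eq:dir}
w_i^\top g_i\ge W_i\norm{z_i},\qquad z_i^\top g_i\ge W_i\norm{z_i},\qquad\norm{g_i}\ge W_i .
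\end{equation}
Replacing $g_i$ by $\hat g_i$ in the first two inequalities costs $O(\alpha^{1/4})\norm{z_i}\le(\gamma/12)\norm{z_i}$. Hence
\begin{equation}\label{eq:grow}
a_{i+1}\ge a_i+\tilde\alpha(\lambda+\gamma/4)\norm{z_i},\qquad\norm{z_{i+1}}\ge\norm{z_i}+\tilde\alpha(\lambda+\gamma/4)a_i .
\end{equation}
This gives the first two parts of (\ref{eq:ind}) at time $i+1$.

For the third part, note that $\norm{\Delta_i}=O(\alpha)\norm{w_i}$. As in Lemma~\ref{lem:descent}, regularity gives
\[
U_i(w_{i+1})\ge U_i(w_i)+g_i^\top\Delta_i-O(\alpha^2)\norm{w_i}.
\]
The vector $\Delta_i$ is within $O(\alpha^{5/4})\norm{z_i}$ of a nonnegative multiple of $g_i$. So $g_i^\top\Delta_i\ge\norm{g_i}\norm{\Delta_i}-O(\alpha^{5/4})\norm{z_i}$. Using (\ref{eq:dir}), and then $\norm{z_i}\le\norm{z_{i+1}}\le\norm{z_i}+\norm{\Delta_i}$, we get
\[
U_i(w_{i+1})-\bar Q\ge W_i\bigl(\norm{z_i}+\norm{\Delta_i}\bigr)-O(\alpha^{5/4})\norm{z_i}\ge\bigl(W_i-O(\alpha^{5/4})\bigr)\norm{z_{i+1}} .
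\]
Passing from $U_i$ to $U_{i+1}$ yields $W_{i+1}\ge W_i-O(\alpha^{5/4}+X_i)$. Summing from time $s$,
\[
W_{i+1}\ge\lambda+\gamma/2-O\bigl(\kappa+\alpha^{1/4}\log(1/\alpha)\bigr)\ge\lambda+\gamma/3
\]
for a suitable $c$ and large $C$. This completes the induction.

Add the two inequalities in (\ref{eq:grow}) and undo the rescaling. The quantity
\[
Y_i=\alpha(1-\alpha\lambda)^{i-s}(a_i+\norm{z_i})
\]
grows by a factor of at least $1+\alpha\gamma/4\ge e^{\alpha\gamma/5}$ at each step. Thus $Y_{s+N}\ge\alpha^{-2}Y_s\ge1/(\alpha(1+\sqrt d))$. On the other hand, $\lambda\norm{z_i}\le U_i(w_i)=O(\norm{w_i})$, so $Y_i$ is at most $O(1)$ times the norm of the unit's actual weights. By Lemma~\ref{lem:norm}, $Y_{s+N}=O(1)$. For large $C$ this is a contradiction.
\end{proof}

For $p\in(0,1]$, call time $t$ {\em $p$-ripe} if an independent reset draw $(v,\omega)$ is viable at time $t$ with probability at least $p$. This property is determined by $\Theta_t$ and $\mu_t$.

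\begin{lemma}\label{lem:ripe}
$\frac1T\sum_{t<T}\Pb(t\text{ is $p$-ripe})=O(\alpha^{1/5}/p)$.
\end{lemma}
\begin{proof}
Condition on the history at a $p$-ripe time $t\in[t_*,T-2N]$. Some unit is inactive at every later step. So a reset occurs in steps $t,\dots,t+N-1$ with probability at least $1-(1-\alpha\rho)^N\ge1/2$. Take the first such step, and the unit of least index that is reset in it. Its new draw is independent of this selection, and is viable at time $t$ with probability at least $p$. Independently, its next $N$ coins all show tails with probability
\[
(1-\alpha\rho)^N\ge e^{-5\alpha\rho N/4}\ge\alpha^{1/4},
\]
since $\alpha N\le11\log(1/\alpha)/\gamma$ and $\rho=\gamma/64$. Lemma~\ref{lem:growth} now gives
\[
\E_t\sum_{i=t}^{t+2N-1}X_i\ge\tfrac12\kappa p\,\alpha^{1/4}.
\]
Each $X_i$ appears in at most $2N$ of these sums. By Lemma~\ref{lem:calm} and $T\ge\alpha^{-2}$,
\[
\sum_{t<T}\Pb(t\text{ is $p$-ripe})\le t_*+2N+\frac{4N}{\kappa p\,\alpha^{1/4}}\,O(\alpha^{3/2}T)=O\bigl(\alpha^{1/4}\log(1/\alpha)\,T/p\bigr).\qedhere
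\]
\end{proof}

\begin{lemma}\label{lem:luck}
Suppose that $L_t(f_t)\le2$ and that $|U_t(v^*,\omega^*)|\ge\lambda+\gamma$ for some unit vector $v^*$ and some $\omega^*\in\Omega$. Then $t$ is $p$-ripe for $p=p_\gamma/(11\Gamma)$.
\end{lemma}
\begin{proof}
We have $\E_{\mu_t}r_t^2\le4$. With probability at least $p_\gamma$, the features at $\omega$ are uniformly within $\gamma/12$ of those at $\omega^*$, and then $|U_t(v^*,\omega)|\ge\lambda+5\gamma/6$. Fix such an $\omega$, and let
\[
\Sigma=\E_{\mu_t}[\varphi(x;\omega)\varphi(x;\omega)^\top],\qquad M=144\gamma^{-2}\Sigma+I/d,\qquad\Lambda=\det(I+M)\le e\Gamma .
\]
Define $\beta>0$ by $e^{-\beta^2/2}=\frac12\Lambda^{-1/2}$, and let $\mathcal E=\{\xi:\xi^\top M\xi\le\beta^2\}$. For $Z\sim\mathcal N(0,I_d)$,
\[
\Pb(Z\in\mathcal E)\ge\E e^{-Z^\top MZ/2}-e^{-\beta^2/2}=\tfrac12\Lambda^{-1/2}.
\]
Since $\mathcal E$ is symmetric, shifting the Gaussian density gives
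\[
\Pb(Z-\beta v^*\in\mathcal E)=e^{-\beta^2/2}\,\E\bigl[\cosh(\beta Z^\top v^*)\mathbf 1\{Z\in\mathcal E\}\bigr]\ge\frac1{4\Lambda}\ge\frac1{11\Gamma}.
\]
On this event, write the uniform vector $v=Z/\norm Z$ as $z+\xi$ with $z=\beta v^*/\norm Z$. Then $\xi^\top M\xi\le\norm z^2$. Hence $\norm\xi\le\sqrt d\norm z$ and $Q_t(\xi,\omega)\le2(\xi^\top\Sigma\xi)^{1/2}\le\gamma\norm z/6$. As $\sigma$ is $1$-Lipschitz,
\[
|U_t(v,\omega)|-Q_t(\xi,\omega)\ge\norm z\,|U_t(v^*,\omega)|-2Q_t(\xi,\omega)\ge(\lambda+\gamma/2)\norm z .\qedhere
\]
\end{proof}

\subsection{Regret Guarantees}

\begin{proof}[Proof of Theorem~\ref{thm:pos}]
By (\ref{eq:b}), $b_j=O(\norm{\nabla_jF_t})$ and also $b_j=O(n_j)$. Hence $\sum_jb_j=O(\sqrt{D_t})$. For any comparator $f$, convexity of $\ell$ gives
\begin{equation}\label{eq:cvx}
F_t(\Theta_t)-L_t(f)\le-\sum_jb_j+\E_{\mu_t}[r_tf]\le O(\sqrt{D_t})+\E_{\mu_t}[r_tf].
\end{equation}
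Let $G_t^{(e)}$ be the $t$-th summand in $R_T^{(e)}$. Set $p_1=p_\gamma/(11\Gamma)$ and $p_2=\gamma^2/16$. We claim that for $e=1,2$,
\begin{equation}\label{eq:gap}
G_t^{(e)}\le O(\sqrt{D_t})+O(1)\,\mathbf 1\{t\text{ is $p_e$-ripe}\}.
\end{equation}
We always have $G_t^{(e)}\le F_t(\Theta_t)=O(1)$, which handles ripe times. If $L_t(f_t)>2$, then (\ref{eq:cvx}) with $f=0$ gives $1\le O(\sqrt{D_t})$, so (\ref{eq:gap}) holds again.

Suppose now that $L_t(f_t)\le2$ and that $t$ is not $p_e$-ripe. For $e=1$, Lemma~\ref{lem:luck} shows that $|U_t|\le\lambda+\gamma$ on $S^{d-1}\times\Omega$. For $e=2$, taking $\xi=0$ in the definition of viability shows that a reset draw has $|U_t|\ge\lambda+\gamma/2$ with probability less than $p_2$. Since $|U_t|\le2$, the root mean square of $U_t$ over reset draws is at most $\lambda+\gamma/2+2\sqrt{p_2}=\lambda+\gamma$. In both cases $\E_{\mu_t}[r_tf]\le(\lambda+\gamma)\norm f_e$, and (\ref{eq:cvx}) yields (\ref{eq:gap}).

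The theorem follows by averaging (\ref{eq:gap}) over $t$ and applying Lemmas~\ref{lem:calm} and~\ref{lem:ripe}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:relu}]
A one-dimensional marginal of the uniform distribution on the unit ball has density at most $\sqrt d$. So the jittered tasks are regular with $A=2\sqrt d/\zeta$. Jitter does not increase the variation. It replaces the second-moment matrix $\Sigma$ by $(1-\zeta)^2\Sigma+\zeta^2I/(d+2)$, which multiplies $\Gamma$ by at most $e$ if $\zeta\le\gamma/12$.

By Lemma~\ref{lem:norm} and $\norm f_1\le\norm f_2$, all iterates and comparators have variation norm at most $\bar B=B+5/\lambda+\norm{\theta_0}^2$. Jitter changes the loss of such a function by at most $2\zeta\bar B(\sqrt2+\bar B)$. Choose the largest $\zeta\le\gamma/12$ for which this is at most $\epsilon/8$. Then choose $\alpha$ so that Theorem~\ref{thm:pos} applies to the jittered tasks and its relevant bound is at most $\epsilon/4$. As $(\lambda+\gamma)B\le\epsilon/2$, the total is at most $\epsilon$. The bounds on $\Gamma$ follow from $144/\gamma^2\le m$ and $\operatorname{tr}\Sigma\le1$.
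\end{proof}

\subsection{Negative Results}

Here expectations are over the uniform distribution on $\{\pm1\}^k$, and $\chi_S(u)=\prod_{i\in S}u_i$. We need a bounded function that is close to a parity and exactly orthogonal to a given set of features. To keep it bounded we down-weight points of high leverage, as in \citet{cohen2015}.

\begin{lemma}\label{lem:hide}
Let $\phi:\{\pm1\}^k\to\R^J$ with $2^k\ge50J^2$. Then there are a set $S$ and a function $r$ with $|r|\le\sqrt2$, $\E[r\phi]=0$ and $\E[r\chi_S]\ge3/4$.
\end{lemma}
\begin{proof}
Fix $\varepsilon>0$. For $M\succeq0$, let $K_M=\phi^\top(\varepsilon I+M)^{-1}\phi$ and $\pi_M=8J/\max(8J,K_M)$. The map $M\mapsto\E[\pi_M\phi\phi^\top]$ is continuous and preserves the compact convex set $\{0\preceq M\preceq\E\phi\phi^\top\}$. By Brouwer's theorem it has a fixed point $M$. Write $K$ and $\pi$ for the corresponding functions. Then
\[
\E[\pi K]=\operatorname{tr}\bigl(M(\varepsilon I+M)^{-1}\bigr)\le J .
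\]
Since $\pi K=8J$ wherever $\pi<1$, we obtain $\E\pi\ge7/8$.

Let $c_S=\E[\pi\chi_S\phi]$ and $e_S=c_S^\top(\varepsilon I+M)^{-1}c_S$. By Parseval's identity, $\sum_Se_S=\E[\pi^2K]\le J$. Choose $S$ with $e_S\le J2^{-k}$, and set
\[
r=\pi\bigl(\chi_S-\phi^\top(\varepsilon I+M)^{-1}c_S\bigr).
\]
By Cauchy--Schwarz, $|r|\le1+\pi\sqrt{Ke_S}\le1+\sqrt{8J^22^{-k}}\le1.4$. Also $\E[r\chi_S]=\E\pi-e_S\ge3/4$. Finally, $\E[r\phi]=\varepsilon(\varepsilon I+M)^{-1}c_S$ has norm at most $\sqrt{\varepsilon e_S}$. Now let $\varepsilon\to0$ along a subsequence on which $S$ is constant and $r$ converges.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:neg}]
Choose $t_1$ so that, when the learner is trained on $\mu^0$ forever, its firing patterns are constant from time $t_1$ on with probability at least $9/10$. At time $t_1$, the adversary applies Lemma~\ref{lem:hide} to the $J=m(k+1)$ features $x_i\mathbf 1\{w_j^\top x>0\}$. It then switches to labels in $\{\pm\sqrt2\}$ with conditional mean $r$. The losses before and after the switch are
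\[
L^0(f)=1+\tfrac12\E f^2\qquad\text{and}\qquad L^r(f)=L^0(f)-\E[rf].
\]
For any network with the firing patterns of time $t_1$, the output and all of its partial derivatives lie in the span of the features. At such a network, $L^r$ and $L^0$ therefore have the same value and the same gradient.

Couple the runs with and without the switch by giving them the same internal randomness. On the event above, induction on $t$ shows that they coincide forever. Thus $L^r(f_t)\ge1$ for all $t\ge t_1$, whereas $L^r(\chi_S)\le1+\frac12-\frac34=\frac34$.

It remains to write $\chi_S$ as a network. With $\tau=\sum_{i\in S}(1-u_i)$,
\[
\chi_S(u)=1-\sigma(\tau)-2\sum_{i=1}^{|S|-1}(-1)^i\sigma(\tau-2i).
\]
Each argument of $\sigma$ has the form $w^\top x$ with $\norm w\le(k+1)^{3/2}$, and so does the constant $1=\sigma(1)$. This is a network $f^*$ with at most $k+1$ neurons and $\norm{f^*}_1\le2(k+1)^{5/2}$.
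\end{proof}

\end{document}
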